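# Symmetric Local Monotonicity in Probabilistic Networks Can Be Decided in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The values of a variable in a probabilistic network often come without a natural ordering, and one would like to choose orderings under which every arc is monotone. The known algorithm for this task works with all $k!$ orderings of a $k$-valued variable and is exponential in the treewidth. We study the symmetric form of the problem, in which stochastic dominance must hold both along and against each arc. Sign propagation assumes this symmetry, but it is not automatic for variables with more than two values. We show that the symmetric problem can be decided in polynomial time, with no bound on the number of values or on the treewidth. The orderings can also be constructed and counted. The input consists of the joint tables of the two ends of each arc, given each configuration of the other parents, and these tables must have no zero row or column. No genericity is assumed, and different tables may give different marginals to the same variable.

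## 1 Introduction

Domain experts commonly require a probabilistic network to be monotone: more severe findings should make a more serious diagnosis more likely. Verifying this for a network as a whole is intractable [vdGBF04]. In practice one attaches a sign to each arc, as in a qualitative probabilistic network [Wel90], and propagates these signs [DH93]. An arc has a sign only after the values of its endpoints have been ordered, and for a variable such as "invaded organ" no ordering is given in advance.

Kwisthout, Bodlaender and Tel [KBT08] asked how to choose the orderings. They decide whether all arcs can be made monotone by dynamic programming on a tree decomposition, with up to $k!$ states for each $k$-valued variable. They also show that maximizing the number of monotone arcs is NP-hard and APX-hard. They close by observing that variables with many values call for different methods.

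Their notion of monotonicity concerns the distribution of a child given its parent. Signs, however, are also propagated from child to parent, for instance from a test result to a disease. Carter [Car22] pointed out that this step is invalid for non-binary variables, because stochastic dominance in one direction does not imply it in the other. One repair that he suggests is to require both directions. We call an arc with this property *symmetrically monotone*. If every variable has at most one parent, this property makes the propagation of one observation correct, since the variables along a path then form a Markov chain.

We show that for this notion neither the number of values nor the treewidth is an obstacle.

**Theorem 1.** *Suppose that for every arc $(X,Y)$ of a network and every configuration $\mathbf z$ of the other parents of $Y$ we are given the rational table $\Pr(X,Y\mid\mathbf z)$, and that none of these tables has a zero row or column. In time polynomial in the size of the tables, one can count the ways to order the values of all variables such that every arc is symmetrically monotone, and construct one if it exists.*

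The theorem concerns the symmetric notion. It does not decide the one-directional problem of [KBT08]. For networks of bounded treewidth, standard inference computes the required tables in polynomial time. For other networks they must be supplied, for example as observed frequencies.

The closest earlier result is due to Schriever [Sch83]. He showed that if a table is monotone in both directions, then its leading correspondence analysis scores can be chosen monotone, and he gave a multivariate version. The underlying Perron–Frobenius argument also appears in the theory of monotone Markov chains [KK77]. It finds the orderings when the leading eigenvalue is simple and the scores are distinct. Atkins, Boman and Hendrickson [ABH98] treat ties recursively in the related problem of seriation, and we borrow that outline. For positive tables and the stronger likelihood ratio order, the ordering problem amounts to recognizing permuted submodularity, which is polynomial [Sch07].

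Two difficulties separate Theorem 1 from these results. First, ties and multiple eigenvalues can leave exponentially many orderings, and the choices made inside different ties interact. Second, the marginals of a table depend on $\mathbf z$. There is therefore no single inner product in which the network is self-adjoint, which is what the spectral argument needs. We handle this by classifying single tables. A table either leaves few coarse orderings, or it acts as a copy or as a mirror. For copies and mirrors, a combinatorial argument replaces self-adjointness.

Section 2 introduces notation. Section 3 splits the problem into independent parts, and Section 4 classifies single tables. Section 5 produces a short list of coarse orderings for any connected set of tables. Section 6 gives the algorithm, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Symmetric monotonicity

Following [KBT08], an *interpretation* of a variable $X$ is a total ordering of its set of values $\Omega(X)$.

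**Definition 2 (symmetric monotonicity).** Fix interpretations of $X$ and $Y$. A joint table of $X$ and $Y$ is *isotone* if $\Pr(Y>y\mid x)$ is non-decreasing in $x$ for all $y$, and $\Pr(X>x\mid y)$ is non-decreasing in $y$ for all $x$. It is *antitone* if all these functions are non-increasing. An arc $(X,Y)$ is *symmetrically monotone* if its tables $\Pr(X,Y\mid\mathbf z)$ are all isotone or all antitone.

Symmetric Local Monotonicity

**Instance:** A directed acyclic graph and, for each arc, a list of rational joint tables of its endpoints, without zero rows or columns.

**Question:** Are there interpretations under which every arc is symmetrically monotone?

We never use that the tables come from one joint distribution.

### 2.2 Systems of tables

A *system* consists of disjoint finite sets, called *domains*, and of *links*. A link joins two different domains $B$ and $B'$. It has a sign $s=\pm1$ and a probability table $\mu$ on $B\times B'$, which has positive marginals $\pi,\pi'$ and is not their product. Parallel links are allowed. The *density* of the link is $\kappa(x,y)=\mu(x,y)/(\pi(x)\pi'(y))$. Its two *maps* are
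$$Pf(x)=s\sum_y \kappa(x,y)\pi'(y)f(y),\qquad P^*g(y)=s\sum_x\kappa(x,y)\pi(x)g(x).$$
We consider functions modulo constants. The two maps are then non-zero, and they are adjoint with respect to the covariances under $\pi$ and $\pi'$. The phrase "a map $P$" refers to either map of any link.

Throughout, *increasing* means non-decreasing. A *solution* is an ordering of all domains under which every map sends increasing functions to increasing functions. Equivalently, positive links are isotone and negative links are antitone.

**Lemma 3.** *Two non-constant increasing functions on a domain have positive covariance. In a solution, every map sends a non-constant increasing function to a non-constant function.*

*Proof.* The covariance of $f$ and $g$ equals $\sum_{x<x'}\pi(x)\pi(x')(f(x')-f(x))(g(x')-g(x))$. No term is negative, and the term of the first and last value is positive. Increasing functions span all functions and $P^*\neq0$, so $P^*g$ is non-constant for some increasing $g$. Hence $\operatorname{Cov}(Pf,g)=\operatorname{Cov}(f,P^*g)>0$. □

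**Lemma 4.** *To prove Theorem 1, it suffices to count the solutions of a connected system, and to find one, in polynomial time.*

*Proof.* Product tables impose no condition, so we drop them and treat each connected component separately. Take a component with $m\ge2$ variables, and fix a root and a spanning tree of tables.

Reversing the ordering of a variable preserves symmetric monotonicity. By reversing variables other than the root, the desired interpretations fall into groups of size $2^{m-1}$. Each group has exactly one member in which the tree tables are isotone.

Guess the last value of the root in this member. Starting from its indicator, take conditional expectations along the tree. By Lemma 3, this gives a non-constant increasing function $f_X$ for every variable $X$. By the same lemma, the sign of each table of $X$ and $Y$ is the sign of the covariance of $f_X$ and $f_Y$ in that table.

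Thus there is at most one sign pattern for each value of the root. We keep the distinct patterns that are positive on the tree and constant on each arc, add their numbers of solutions, and multiply by $2^{m-1}$. □

### 2.3 Cuts and sinks

A *cut* $j$ of an ordering is a position between two consecutive values of a domain. Its *step function* $h_j$ is the indicator of the values above $j$. The step functions form a basis, in which the coefficients of a function are its jumps.

In a solution, write $j\to i$ if $Ph_j$ jumps at $i$ for some map $P$. A set of cuts is *closed* if no arrow leaves it. A *sink* is a minimal non-empty closed set. Sinks are pairwise disjoint and strongly connected. In a connected system, Lemma 3 shows that every sink contains a cut of every domain.

### 2.4 Three examples

The following links, all with sign $+1$, show what degeneracy can look like.

- If $Y$ copies $X$ with probability $\delta>0$, and is otherwise drawn afresh from the marginal of $X$, then $Pf=\delta f$. Any common ordering of $X$ and $Y$ is a solution.
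- On the values $\pm1,\dots,\pm r$, let $\mu(x,y)$ be proportional to $1+\delta([x=y]-[x=-y])$, with $0<\delta\le1$. Then $Pf(x)$ is proportional to $f(x)-f(-x)$. Any common ordering that is reversed by negation is a solution.
- If $Y$ arises from $X$ by merging a proper subset $A$ of the values, then the link forces $A$ to be an interval. Hence our problem contains the consecutive ones problem [BL76].

## 3 Decomposing a system

An *ordered partition* $\Lambda$ divides each domain into linearly ordered *classes*. A function is $\Lambda$-*increasing* if it is constant on classes and increases with them. We call $\Lambda$ *monotone* if every map preserves $\Lambda$-increasing functions. The maps then preserve class-constant functions, which is lumpability in the sense of [KS60]. By adjointness, they also commute with averaging over classes. The closed sets of a solution correspond to the monotone partitions that it refines.

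The *closure* of an ordered partition is computed by applying the maps to its step functions, splitting classes according to the resulting values, and repeating. If two of the resulting functions order a pair of values in opposite ways, then no monotone refinement exists. Otherwise we obtain the coarsest monotone refinement. Its classes depend only on the initial classes and not on their order, since they form the coarsest refinement whose class-constant functions are preserved by all maps.

Let $\Lambda$ be monotone, and let $C\subseteq B$ and $D\subseteq B'$ be classes at the two ends of a link. Then $\mu(D\mid x)$ is the same for all $x\in C$, and $\mu(C\mid y)$ is the same for all $y\in D$. Consequently, either $\kappa$ is constant on $C\times D$, or the normalized restriction of $\mu$ is a link between $C$ and $D$, with marginals $\pi(\cdot\mid C)$ and $\pi'(\cdot\mid D)$. In the second case we give it the sign of the original link and call $C$ and $D$ *linked*.

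In this way the classes become the domains of a new system. We call its connected components the *components of* $\Lambda$. For a cut $j$ inside $D$ and for $x\in C$,
$$Ph_j(x)=\text{constant}+\mu(D\mid C)\,P_{CD}h_j(x), \tag{1}$$
where $P_{CD}$ is the map of the restricted link. The last term is absent if $\kappa$ is constant on $C\times D$.

If $\tau$ is an ordered partition of a component $N$, then $\Lambda\tau$ denotes $\Lambda$ refined by $\tau$. Let $\operatorname{Sol}(\Lambda,N)$ be the set of total orderings $\sigma$ of the domains of $N$ for which $\Lambda\sigma$ is monotone.

**Lemma 5.** *Let $\Lambda$ be monotone, and let $\tau$ be an ordered partition of a component $N$.*

*(a) If $\Lambda\tau$ is monotone, then $\tau$ is monotone for the system $N$. If $\tau$ is monotone for $N$ and is refined by some $\sigma\in\operatorname{Sol}(\Lambda,N)$, then $\Lambda\tau$ is monotone.*

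*(b) A simultaneous refinement of several components is monotone if and only if the refinement of each component alone is monotone.*

*(c) To test $\Lambda\tau$, it suffices to compare the values of $Ph_j$, for the cuts $j$ of $\tau$, within the domains of $N$ and across their boundaries.*

*Proof.* Part (a) follows from (1). For the other parts, let $j$ be a cut inside a class $D$ of $N$. Write $h_j=\bar h+h^\circ$, where $\bar h$ is the class average. Then $\bar h$ is $\Lambda$-increasing, and hence so is $P\bar h$. The function $h^\circ$ is supported on $D$ and has mean zero, so $Ph^\circ$ vanishes on the classes not linked to $D$. Outside $N$, therefore, $Ph_j$ is constant on classes and increasing. This gives (b) and (c). □

## 4 The structure of solutions

### 4.1 Layers

Fix a solution of a connected system, and let $U$ be a union of $r\ge2$ sinks. In this subsection, *classes* are the intervals into which $U$ divides the domains. The *label* of a cut in $U$ is its sink. Two cuts of $U$ are *neighbours* if they bound a common class.

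**Lemma 6.** *The labels can be numbered $1,\dots,r$ so that the following holds. For every cut with label $l$, the labels other than $l$ on its neighbours are exactly those of $l-1$ and $l+1$ that lie in $\{1,\dots,r\}$.*

*Proof.* For a cut $j\in U$ between classes $C^-<C^+$, put
$$\Delta_j=\mathbf 1_{C^+}/\pi(C^+)-\mathbf 1_{C^-}/\pi(C^-),$$
using the marginal of the link under consideration. The covariance of $\Delta_j$ with a class-constant function is the jump of that function at $j$. Also, $\Delta_j$ is a combination of $h_j$ and the step functions of the neighbours of $j$, and the neighbours have negative coefficients.

Suppose that $j'\to i$ through a map $P$, that $j'$ has label $l$, and that $j'$ has a neighbour $j$ with label $m\ne l$. The function $Ph_j$ does not jump at $i$, since $i$ has label $l$. So $P\Delta_j$ has a negative jump at $i$. By adjointness, $P^*\Delta_i$ has a negative jump at $j$. This is possible only if $i$ has a neighbour with label $m$.

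Since sinks are strongly connected, all cuts with label $l$ see the same other labels on their neighbours. This defines a graph on the labels. It has maximum degree at most two, and it is connected because every domain contains every label. The label of the first cut of a domain has degree one. Hence the graph is a path. □

The labels bounding a class thus form one of the sets
$$\{1\},\{1,2\},\dots,\{r-1,r\},\{r\}.$$
We say that the class lies in *layer* $0,1,\dots,r-1,r$, respectively.

For $r\ge3$, each domain consists of *strands*, which are runs of classes through the layers $1,\dots,r-1$, alternately upward and downward. Two consecutive strands meet in a *turn* at label $1$ or $r$, either directly or with one class of layer $0$ or $r$ between them. The first and last class of a domain lie in layer $0$ or $r$.

**Lemma 7.** *Let $C$ and $D$ be classes at the two ends of a link. If they lie in different layers, then $\kappa$ is constant on $C\times D$. If $C'$ is adjacent to $C$ across a cut whose label does not bound $D$, then $\mu(D\mid C)=\mu(D\mid C')$.*

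*Proof.* The function $P\mathbf 1_D$ jumps only at labels that bound $D$. This gives the second claim.

For the first claim, we may assume by symmetry that $C$ is bounded by a cut whose label does not bound $D$. Let $C'$ be the class across that cut, and let $j$ be a cut inside $D$. The class average of $h_j$ is a combination of the step functions bounding $D$. So $Ph_j$ has the same average on $C$ and on $C'$. Being increasing, it is constant on $C$. As this holds for every such $j$, the restriction to $C\times D$ is not a link. □

### 4.2 Sinks as eigenvectors

Let $T$ be the sum of all maps of a connected system, acting on tuples of functions, one for each domain. In the step basis of a solution, $T$ is a non-negative matrix that is irreducible on each sink $F$. By the Perron–Frobenius theorem, $T$ has an increasing eigenvector $u_F$ that jumps exactly at $F$, with eigenvalue $\lambda_F>0$. Let $\rho$ be the spectral radius of $T$, and let $E=\ker(T-\rho I)$.

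**Lemma 8.** *Suppose that $T^tg=O(\lambda_F^t)$ as $t\to\infty$, for every sink $F$ and every increasing $g$. Then the vectors $u_F$ form a basis of $E$, and the Cesàro means of $(T/\rho)^t$ converge to a projection onto $E$.*

*Proof.* The hypothesis implies that $\lambda_F=\rho$ for all $F$ and that the powers of $T/\rho$ are bounded. Their Cesàro means therefore converge to a non-negative projection onto $E$. In particular, $E$ is spanned by increasing functions.

From such a function, subtract the largest multiple of each $u_F$ that leaves it increasing. The set of cuts at which the remainder jumps is closed and contains no entire sink. Hence it is empty. □

The space $E$ is defined without reference to a solution. When the lemma applies, the common level sets of $E$ are the classes of the union of all sinks, in *every* solution.

The proofs of Lemmas 3, 6 and 8 use only that the maps preserve increasing functions and come in non-zero pairs, adjoint for some positive weights. We will use them in that generality in Section 5.

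We compute with $E$ exactly, in the field $\mathbb Q(\rho)$. Finding the minimal polynomial of $\rho$, and doing linear algebra and sign tests in this field, take polynomial time [LLL82, Loo82]. Only combinatorial data are passed from one such computation to the next.

### 4.3 A single link

**Lemma 9.** *For a single link between $B$ and $B'$ that has a solution, one can compute in polynomial time one of the following descriptions.*

1. *(Tame.) A non-trivial partition, and $O(|B|)$ orderings of its classes, such that every solution refines one of these orderings.*
2. *(Copy.) Partitions of $B$ and $B'$ into atoms, and a bijection between these atoms, marked as either preserving or reversing the order. In every solution, the atoms are intervals, the bijection acts as marked, and the sinks are the pairs of corresponding cuts between atoms. All unmatched pairs of atoms have the same average density.*
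3. *(Mirror.) Partitions of $B$ and $B'$ into atoms, an involution $C\mapsto\bar C$ on the atoms of each domain, and a bijection between the atoms not fixed by the involutions. The involutions preserve the marginals, and $\mu(C,D)=\mu(\bar C,\bar D)$. In every solution, the atoms are intervals, the involutions reverse the order, and the bijection preserves it. Each sink consists of the $l$-th cuts between atoms from either end of both domains, for some $l$.*

*Proof.* Here $T$ is self-adjoint for the sum $\langle\cdot,\cdot\rangle$ of the two covariances. Thus $\langle u_F,T^tg\rangle=\lambda_F^t\langle u_F,g\rangle$. By Lemma 3, $u_F$ has positive inner product with every step function. So Lemma 8 applies, and its projection is orthogonal.

Let $r=\dim E$. Represent functions by their versions with mean zero, and define the *point* $p_x\in E$ of a value $x$ by $\langle p_x,f\rangle=f(x)$ for all $f\in E$. An *atom* is a maximal set of values of one domain with the same point.

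Fix a solution. The atoms are the classes of the union of its sinks. Let $u_1,\dots,u_r$ be the eigenvectors of the sinks, and let $v_1,\dots,v_r$ be the dual basis of $E$. We record two facts.

- Across a cut with label $l$, the point changes by a positive multiple of $v_l$.
- The sum of $\pi(x)p_x$ over the values above that cut is a positive multiple of $u_l$. Indeed, it is the projection of the step function onto $E$, and this projection jumps only within the sink $l$.

By the second fact, a point in layer $a$, where $1\le a\le r-1$, is a combination of $u_a$ and $u_{a+1}$ with both coefficients non-zero. Points in layers $0$ and $r$ are multiples of $u_1$ and $u_r$. The first and last atom of a domain have non-zero points.

Suppose for the moment that $r\ge3$. Let $p$ belong to an atom in layer $a$, where $1\le a\le r-1$. An adjacent atom in layer $a+1$ has a point in $p+\mathbb Rv_{a+1}$ that is orthogonal to $v_a$. An adjacent atom in layer $a-1$ has a point in $p+\mathbb Rv_a$ that is orthogonal to $v_{a+1}$. At least one of these atoms exists, and $p$ is orthogonal to neither $v_a$ nor $v_{a+1}$. Hence $\langle v_a,v_{a+1}\rangle\ne0$, and the adjacent points are, respectively,
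$$p-\frac{\langle p,v_a\rangle}{\langle v_{a+1},v_a\rangle}v_{a+1}
\quad\text{and}\quad
p-\frac{\langle p,v_{a+1}\rangle}{\langle v_a,v_{a+1}\rangle}v_a. \tag{2}$$

These expressions are linear in $p$, and they are the same for all strands of both domains. So either each of the layers $1,\dots,r-1$ spans a line, or each spans a plane. In the first case the points span at most $r+1$ different lines through the origin. In the second case they span at least $2r-1>r+1$. The case is therefore independent of the solution, and we can recognize it.

*Planes, or $r\le2$.* Number the labels starting from the first cut of $B$, and guess the first atom of $B$. Its point is a negative multiple of $u_1$.

Suppose that $u_1,\dots,u_a$ are known up to positive factors, with $a\le r-2$. Consider the points outside their span. Among these, only the points of layer $a$ have a non-zero $u_a$-coordinate. So $Z=\operatorname{span}(u_a,u_{a+1})$ is the unique plane through $u_a$ that contains two independent such points. Those that lie outside $Z$ span $\operatorname{span}(u_{a+1},\dots,u_r)$. Intersecting this space with $Z$ gives the line of $u_{a+1}$, and $\langle u_1,u_{a+1}\rangle>0$ gives its direction.

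Now take any $w\in E$ outside the span of $u_1,\dots,u_{r-1}$. For one choice of sign and small $\varepsilon>0$, the function $u_1+\dots+u_{r-1}\pm\varepsilon w$ increases strictly from atom to atom. Each guess thus yields two candidate orderings, and the link is tame.

*Lines.* Take the points $z_1,\dots,z_{r-1}$ of one strand, and define $z_0$ and $z_r$ by (2). Every strand, together with its adjacent atoms in layers $0$ and $r$, has the points $tz_a$ for some scalar $t\ne0$. Strands that run in opposite directions have scalars of opposite sign.

Each difference $z_a-z_{a-1}$ is a non-zero multiple of $v_a$, so the $z_a$ are affinely independent. Moreover, $z_a$ is orthogonal to $v_l$ for $l\notin\{a,a+1\}$. It follows that $\langle z_a,z_b\rangle$ has the same value for all $a\ne b$.

A turn at label $r$ forces $z_r=0$. To see this, let $t\ne t'$ be the scalars of the two strands. If an atom lies between them, then $tz_r=t'z_r$. Otherwise $z_{r-1}$ is a multiple of $v_r$, and (2) gives $z_r=0$. The same holds at label $1$.

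The singular value decomposition of the link gives
$$\kappa(x,y)=1+2s\rho\langle p_x,p_y\rangle+\kappa'(x,y), \tag{3}$$
where $\kappa'$ is orthogonal, in each argument, to the constants and to the functions from $E$.

If $z_0$ and $z_r$ are both non-zero, there are no turns, and each domain has $r+1$ atoms. Match atoms whose points are collinear. The bijection preserves or reverses the order according to the sign of the ratio of the matched points. On each domain, $E$ contains all atom-constant functions with mean zero. So $\kappa'$ has average zero on each pair of atoms, and (3) shows that the link is a copy.

Otherwise we may assume $z_r=0$, so that $z_0,\dots,z_{r-1}$ are linearly independent. Each domain starts in layer $0$, turns once at label $r$, and returns to layer $0$. It has two opposite points on each of the $r$ lines, and possibly a central atom with point $0$.

The ratio between the lengths of two opposite points is the same on all lines. If it differs from $1$ in some domain, then the longer points, the centre and the shorter points form intervals, in this order or its reverse. In that case the link is tame.

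If the ratio is $1$ in both domains, let the involutions negate the points, and match atoms whose points lie on the same ray. Both domains start on the ray of $-u_1$, so this bijection preserves the order. Since the points have mean zero, opposite atoms have equal probability. On each domain, $E$ consists of all odd atom-constant functions. So the atom averages of $\kappa'$ are even in each argument, and (3) gives $\mu(C,D)=\mu(\bar C,\bar D)$. The link is a mirror. □

## 5 Listing coarse orderings

**Proposition 10.** *Let $N$ be a connected system with at least one link and with $n$ values in total. In polynomial time one can compute a list of $O(n^4)$ ordered partitions $\tau$, with positive integer weights $w(\tau)$. All of them have the same classes and split every domain. Whenever $N$ is a component of a monotone partition $\Lambda$,*
$$|\operatorname{Sol}(\Lambda,N)|=\sum_\tau w(\tau)\,\bigl|\{\sigma\in\operatorname{Sol}(\Lambda,N):\sigma\text{ refines }\tau\}\bigr|.$$

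The proof occupies this section. By Lemma 5(a), every member of $\operatorname{Sol}(\Lambda,N)$ is a solution of $N$. We may therefore assume that $N$ has a solution, and return the empty list if any asserted structure fails to appear.

If some link is tame, we list the distinct closures of its candidate orderings, each with weight $1$, omitting those that fail. From now on, all links are copies or mirrors.

### 5.1 A partition shared by all solutions

For each link, give every atom weight $1$, spread evenly over its values. Replace the maps of the link by maps $Q$ and $Q^*$, defined as follows.

- For a copy, the value of $Qf$ on an atom is the mean of $f$ over the matched atom. It is negated if the bijection reverses the order.
- For a mirror, $Qf$ is zero on a fixed atom. On any other atom, it is the mean of $f$ over the matched atom $D$ minus the mean over $\bar D$.

The map $Q^*$ is defined in the same way in the other direction, and the two are adjoint for these weights.

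Call an ordering *compatible* if all atoms are intervals and all bijections and involutions act on the order as in Lemma 9. Every solution is compatible, and the new maps preserve increasing functions under every compatible ordering.

In a solution, the new maps of a link lead from a cut between atoms to exactly the cuts of its sink for that link. From a cut inside an atom, they lead in two steps to the cuts that bound this atom.

**Lemma 11.** *In every solution, the new maps satisfy the hypothesis of Lemma 8.*

*Proof.* Let $\sigma$ be a solution, and let $F$ be a sink for the new maps. Let $\sigma^F$ arise from $\sigma$ by reversing the order inside each class of $F$.

For any link, each class of $F$ is either contained in an atom or is a union of atoms. The cuts of $F$ between atoms are invariant under the bijection and the involutions. Hence $\sigma^F$ is compatible.

Let $T$ be the sum of the new maps, and let $g$ be increasing under $\sigma$. For small $\varepsilon>0$, the function $u_F+\varepsilon g$ is increasing under $\sigma$, and $u_F-\varepsilon g$ is increasing under $\sigma^F$. Both properties survive the application of $T^t$. So for values $x<x'$ in different classes of $F$,
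$$\varepsilon\,|T^tg(x')-T^tg(x)|\le\lambda_F^t\,(u_F(x')-u_F(x)).$$
Every domain has at least two classes of $F$. Hence $T^tg=O(\lambda_F^t)$ modulo constants. □

The ordering $\sigma^F$ is modelled on the projection of a chamber onto a face in a Coxeter complex [Tit74].

Compute the space $E$ for the new maps, and let $r=\dim E$. If $r=1$, a vector spanning $E$ is increasing or decreasing in every solution. We list the closures of the two corresponding ordered partitions, with weight $1$.

Let $r\ge2$. In a solution, let $U$ be the union of the sinks for the new maps. Its classes are the common level sets of $E$, so we know them without knowing the solution.

No cut of $U$ lies inside an atom. Otherwise all cuts of $U$ inside or bounding that atom would have the same label, and the cut would have no neighbour with another label, contrary to Lemma 6. So each sink for the new maps is a union of sinks of single links, and it is also a sink of the original system.

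Define the *depth* of a cut of $U$ as its position among the cuts of $U$, counted from the nearer end of its domain. Copies and mirrors preserve depth. So all cuts with one label have the same depth, and each label occurs at most twice in a domain.

Fix a reference domain $B_0$. An ordering of its classes determines the ordering of all classes by closure, since every sink meets $B_0$. If $r\le3$, then $B_0$ has at most seven classes. We try all their orderings, and list, with weight $1$, those closures that have the classes of $U$.

### 5.2 Exchanging layers

Let $r\ge4$. By Lemma 6 and the equality of depths, there are two possibilities.

- *Straight:* every domain has one strand. All links are then copies.
- *Folded:* every domain has two strands, which turn at the same label, say $r$. Each of the layers $0,\dots,r-1$ has one class on either side of every domain.

The bijections and involutions connect all cuts with a given label, and they carry the adjacent classes along. So we can compute which classes belong to a common layer, although we do not yet know the order of the layers. In the folded case, layer $r$ consists of the central classes that remain.

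Each link has constants $\alpha$ and $\beta$ such that
$$\kappa(x,y)=\begin{cases}\alpha&\text{if the layer of }x\text{ is lower than that of }y,\\ \beta&\text{if it is higher.}\end{cases} \tag{4}$$
For a copy, this follows from Lemmas 7 and 9, with $\alpha=\beta$. For a mirror, Lemma 7 shows that the density depends only on which of $x$ and $y$ lies in the lower layer, and on which side that value lies. The side is irrelevant because $\mu(C,D)=\mu(\bar C,\bar D)$.

To *flip* a layer in the folded case means to exchange its two classes in every domain and to reverse the order inside each of them.

**Lemma 12.** *The set $\operatorname{Sol}(\Lambda,N)$ is closed under flipping any of the layers $2,\dots,r-2$ in the folded case. If $\alpha=\beta$ for every link, it is also closed under permuting these layers, keeping the order inside their classes.*

*Proof.* Both operations preserve (4). By Lemma 5(c), we must check consecutive values $x<x'$ within a domain of $N$ or across its boundary. Put $d=\kappa(x',\cdot)-\kappa(x,\cdot)$. The condition is that the sum of $s\,\pi'(y)d(y)$ over the values above each cut is non-negative. In the first three cases below, (1) lets us work in the system $N$.

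*The values lie in one class.* Then $d$ is supported on the layer of this class, and it has mean zero on each class there. The condition concerns each class separately, so moving the layer does not affect it. A flip reverses both the pair $x,x'$ and the order in these classes, which also preserves the condition.

*The values are separated by label $1$ or $r$.* By (4), $d$ vanishes on the layers $2,\dots,r-2$. Nothing changes.

*The values lie in layers $a$ and $a+1$, with $1\le a\le r-2$.* Call them $x_a$ and $x_{a+1}$. Up to a common sign, $d$ equals $\beta-\kappa(x_a,\cdot)$ on layer $a$, equals $\kappa(x_{a+1},\cdot)-\alpha$ on layer $a+1$, and vanishes elsewhere. In the original ordering, its upper sums vanish at all cuts of $U$ with labels other than $a+1$. The condition therefore consists of three parts:

1. on each strand, the masses of these two terms cancel;
2. the partial sums of the first term, taken from the boundary with label $a$, have the required sign;
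3. the partial sums of the second term, taken from the boundary with label $a+2$, have the required sign.

Part 2 involves only the lower layer, and part 3 only the higher one. Each of the layers $2,\dots,r-2$ meets both requirements in the original ordering. So does its flipped version, since reversing all domains of $N$ gives another solution of $N$ with the same $\alpha$ and $\beta$. Layers $1$ and $r-1$ keep their roles. Thus parts 2 and 3 continue to hold.

For part 1, consider the masses $\mu(D\mid C)-\alpha\pi'(D)$ and $\mu(D\mid C)-\beta\pi'(D)$, for classes $C,D$ in one layer. Flips do not change them. For a mirror this is its symmetry. For a copy they equal $1-\alpha$ on matched classes and $0$ otherwise. If $\alpha=\beta$, then part 1 for the original ordering says that, for given strands, these masses are equal in all layers $1,\dots,r-1$. So permutations also preserve part 1.

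*The values lie in different classes of $\Lambda$.* Let $B'$ be a domain of $N$, and let $I\subseteq B'$ be the interval formed by all classes except the first and last. Each of $x,x'$ is either an extreme value of a domain of $N$, or lies in a class not linked to $B'$. By (4), $d$ is constant on $I$. The upper sums at cuts inside $I$ thus lie between those at the two ends of $I$, which are unchanged. □

We can now finish the list. Choose which layers occupy positions $0$, $1$ and $r-1$ in $B_0$. In the straight case, also choose position $r$. In the folded case, also choose the sides of the three chosen layers. There are $O(r^4)$ choices, and each determines all constants $\alpha$ and $\beta$.

If $\alpha\ne\beta$ for some link, at most one order of the other layers satisfies (4), and we read it off from the densities. Otherwise we take an arbitrary order. Their sides are chosen arbitrarily. We list the closure $\tau$, provided it has the classes of $U$.

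The weight $w(\tau)$ is the number of rearrangements permitted by Lemma 12. It has a factor $2^{r-3}$ in the folded case, and a factor $(r-3)!$ if $\alpha=\beta$ for all links. The members of $\operatorname{Sol}(\Lambda,N)$ that agree with the choice fall into orbits of this size, and each orbit contains exactly one refinement of $\tau$. This proves Proposition 10. □

## 6 Deciding Symmetric Local Monotonicity

Let $N_0$ be a connected system with $n$ values. We compute $c(\Lambda,N)=|\operatorname{Sol}(\Lambda,N)|$ recursively, starting with $N_0$ and the partition that has no cuts.

If $N$ is a single domain $B$ without links, then $c(\Lambda,N)=|B|!$. Otherwise, Proposition 10 and Lemma 5 give
$$c(\Lambda,N)=\sum_{\tau:\ \Lambda\tau\text{ monotone}}w(\tau)\prod_{N'}c(\Lambda\tau,N'), \tag{5}$$
where $N'$ ranges over the components of $\tau$.

All orderings in the list of $N$ have the same classes. So the systems that occur form one fixed tree. Their domains form a laminar family, so the tree has at most $2n$ nodes.

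A node may still be reached with exponentially many different $\Lambda$. We show that little of $\Lambda$ matters. Suppose that $N=N_t$ is reached through $N_0,\dots,N_{t-1}$, with choices $\tau_0,\dots,\tau_{t-1}$. Let $i$ be the least index such that some domain $C$ of $N$ is an initial or final segment of a domain of $N_i$. Such an index exists, since $i=t$ qualifies. The *key* of the call consists of $N$, $i$, one such $C$, the end at which $C$ lies, and $\tau_{i-1}$ if $i\ge1$.

**Lemma 13.** *The key determines $\operatorname{Sol}(\Lambda,N)$.*

*Proof.* If $i\ge1$, let $M=N_{i-1}$ and $\tau=\tau_{i-1}$. No domain of $N$ lies at an end of a domain of $M$. By Lemma 5(c) and (1), we may therefore evaluate $\operatorname{Sol}(\Lambda,N)$ in the system $M$ alone. If $i=0$, let $M=N_0$, and let $\tau$ have no cuts. From now on we work in $M$.

Let $\Lambda_0$ be the closure of $\tau$ together with the cuts that bound $C$. The key determines $\Lambda_0$. Moreover, $\Lambda$ refines $\Lambda_0$, and $C$ is a class of both. If $N$ is a component of $\Lambda_0$, then Lemma 5(b) gives $\operatorname{Sol}(\Lambda,N)=\operatorname{Sol}(\Lambda_0,N)$.

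It remains to show that $N$ is a component of $\Lambda_0$ whenever there is some $\sigma\in\operatorname{Sol}(\Lambda,N)$. Let $D_0$ be a domain of $N$ that is a class of $\Lambda_0$, and let $D$ be a class of $\Lambda_0$ linked to it. Then $D$ contains a class $D_1$ of $\Lambda$ that is linked to $D_0$, and $D_1$ is a domain of $N$.

Restrict the monotone partition $\Lambda\sigma$ to the link between $D_0$ and $D$, and regard its classes as values. The maps of this link remain non-zero, since $\sigma$ splits $D_0$ and $D_1$ completely. If $D\ne D_1$, then $\Lambda$ has a cut inside $D$. By Lemma 3, the image of its step function is non-constant on $D_0$. This is impossible, because $\Lambda$ is monotone and $D_0$ is one of its classes. Hence $D=D_1$.

Conversely, a domain of $N$ that is linked to $D_0$ lies in a class of $\Lambda_0$ linked to $D_0$, and so it equals that class. Starting from $C$, connectivity of $N$ now gives the claim. □

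*Proof of Theorem 1.* By Lemma 4, it suffices to treat a connected system. Evaluate (5), storing one answer for each key. The tree has at most $2n$ nodes, and each list has $O(n^4)$ entries, so there are polynomially many keys.

Each evaluation takes polynomial time apart from its recursive calls. All tables that occur are normalized submatrices of the input tables, and all counts are at most $n!$. With each positive count we also store one member of the solution set. It is obtained by combining a successful $\tau$ with the stored solutions of its components. □

## 7 Conclusion

When monotonicity is required in both directions of every arc, orderings of the values can be found and counted in polynomial time from the tables of the arcs. Counting also tells us whether the tables determine the orderings up to reversal. Variables with a prescribed ordering are easily included: attach a binary variable whose conditional probability increases strictly along that ordering.

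The assumption on zero rows cannot simply be dropped from the table problem. Suppose that impossible values are ignored in Definition 2. A table with a binary second variable, supported on three rows $a,b,c$ with conditional probabilities $\frac14,\frac12,\frac34$, then says exactly that $b$ lies between $a$ and $c$. Deciding a set of such conditions is NP-complete [Opa79].

Our algorithm tests exact monotonicity. For tables estimated from data, one would like to find orderings under which the tables are close to symmetrically monotone. The ties on which the decomposition rests are not stable under perturbation, and we leave this problem open.
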